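\documentclass[12pt, a4paper]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\inte}{int}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]

\title{Backward orbits and a short proof of the data-based\\ Center Manifold Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stability of a non hyperbolic equilibrium is decided on a center manifold, which in
practice is known only approximately. Haasdonk, Hamzi, Santin and Wittwar proved that if
the dynamics on a sufficiently accurate approximation is asymptotically stable, then so is
the full system.

We give a short and self-contained proof of their theorem, in which no Lyapunov function
for the full system is constructed. We consider the compact set of points whose whole past
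lies in a small ball, and by maximizing two functions over this set we show that it
consists of the equilibrium alone. The argument also removes the smallness condition on
the constant in the error bound.
\end{abstract}

\section{Introduction}

When the linearization at an equilibrium has eigenvalues on the imaginary axis and none to
its right, asymptotic stability on a center manifold implies asymptotic stability in the
whole space. This is the reduction principle of Pliss and Kelley \cite{pliss,kelley}. It
is usually proved either by tracking each small solution by a solution on the manifold
\cite{carr,palmer,vanderbauwhede}, or by extending a Lyapunov function from the manifold
to a full neighborhood of the equilibrium \cite{henry,khalil}. Haasdonk, Hamzi, Santin and
Wittwar \cite[Theorem 3.2]{hhsw} adapted the second method, in the form given by Khalil
\cite[Theorem 8.2]{khalil}, to the case in which only an approximation of the manifold is
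available. This is the simplest earlier route to their theorem that we know. A variant
that is quadratic in the stable variables appears in \cite{jones}, under an additional
assumption on the reduced Lyapunov function.

Both methods have to estimate how a deviation from the manifold disturbs the center
variables. In this paper we prove the theorem of \cite{hhsw} without any such estimate, by
looking backward in time. A point whose whole past is close to the equilibrium lies
exactly on the center manifold, so the given Lyapunov function is needed only there. The
proof uses the differentiability of the flow, the mean value inequality and compactness.
It invokes neither the reduction principle nor Lyapunov's stability theorem.

The ingredients are classical, and our contribution is to combine them into a direct
proof. The description of asymptotic stability by the absence of small backward orbits is
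due to Zubov \cite{zubov} and to Ura and Kimura \cite{ura}, and it is basic to Conley's
treatment of attractors \cite{conley}. That such orbits lie on a center-unstable manifold
is well known (see e.g. \cite[Section 2]{stumpf}), and so is the contraction of the
distance from a center manifold under a map (see e.g. \cite{marsden}). Closest in spirit
are the reduction theorems of Seibert and Florio \cite{seibert} (see also
\cite{elhawwary}) and the semidefinite Lyapunov functions of Iggidr, Kalitine and Outbib
\cite{iggidr}, which also pass from an invariant set to the whole space by topological
arguments. None of these results is assumed below.

Section \ref{sec:center_manifold} fixes the setting. Section \ref{sec:main} contains the
theorem and its proof, followed by a comparison with the earlier proof and by two
consequences of the argument.

\section{The center manifold}\label{sec:center_manifold}

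We keep the notation of \cite{hhsw}, and $\|\cdot\|$ stands for the Euclidean norm or the
associated matrix norm. On an open neighborhood $D$ of the origin in $\R^d\times\R^m$,
with points $z=(x,y)$, consider the full order system
\begin{equation}\label{eq:full}
\dot x = L_1x+N_1(x,y),\qquad \dot y = L_2y+N_2(x,y).
\end{equation}
The eigenvalues of $L_1$ have zero real part and those of $L_2$ have negative real part.
The maps $N_1,N_2$ are of class $C^1$, and they vanish at the origin together with their
first derivatives.

A \emph{center manifold} is the graph $M\subset D$ of a $C^1$ map $h:B\to\R^m$, defined on
an open neighborhood $B$ of $0\in\R^d$, such that $h(0)=0$, $D_xh(0)=0$, and every
solution starting on $M$ remains on $M$ for small $t>0$. Since $M$ is closed in
$B\times\R^m$, such a solution remains on $M$ for as long as $x(t)\in B$. We fix a center
manifold throughout. In \cite{hhsw} the maps $N_i$ are assumed to be $C^2$, and then one
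exists by \cite[Theorem 8.1]{khalil}.

Only a neighborhood of the origin matters. After multiplying $N_1,N_2$ by a smooth cutoff
function equal to one near the origin, and shrinking $B$, we may therefore assume that the
flow $\varphi_t$ of \eqref{eq:full} is defined on all of $\R^d\times\R^m$ for all
$t\in\R$. By the theorem on differentiable dependence on initial data
\cite[Chapter V]{hartman}, the map $(t,z)\mapsto\varphi_t(z)$ is $C^1$, and
\begin{equation}\label{eq:flow}
\varphi_t(0)=0,\qquad D_z\varphi_t(0)=\diag\left(e^{tL_1},e^{tL_2}\right).
\end{equation}
In particular, given $T>0$ and a neighborhood of the origin, all solutions starting close
enough to the origin stay in that neighborhood for $0\le t\le T$.

\section{A short proof of the data-based Center Manifold Theorem}\label{sec:main}

An approximant $\hat h$ of $h$ defines the approximated center dynamics
$\dot x=L_1x+N_1(x,\hat h(x))$. The theorem compares the approximation error with the rate
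of decrease of a Lyapunov function $V$ for this system.

\begin{theorem}[Data-based Center Manifold Theorem]\label{th:main}
In the setting of Section \ref{sec:center_manifold}, let $\hat h:B\to\R^m$, and let
$V\in C^1(B)$ satisfy $V(0)=0$ and $V(x)>0$ for $x\neq0$. Assume that for all $x$ near
zero
\begin{align}
\nabla V(x)^T\bigl(L_1x+N_1(x,\hat h(x))\bigr)&\le-\alpha(\|x\|),\label{eq:lyap}\\
\|h(x)-\hat h(x)\|&\le\varepsilon\|x\|^q,\label{eq:error}
\end{align}
where $\varepsilon\ge0$, $q\ge p>0$, and $\liminf_{r\to0^+}\alpha(r)/r^p>0$. Then the
origin of \eqref{eq:full} is asymptotically stable.
\end{theorem}

This statement contains Theorem 3.2 of \cite{hhsw}. There it is assumed in addition that
$D$ is bounded, that $V$ and $\alpha$ come from a converse Lyapunov theorem for the
asymptotically stable approximated dynamics, that $\alpha(r)/r^p$ has a finite limit, and
that $\varepsilon$ does not exceed a certain threshold $\varepsilon_0$.

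\begin{proof}
\emph{Step 1: $V$ decreases on $M$.}
As $x\to0$, both $h(x)$ and $\hat h(x)$ tend to zero. Since $D_yN_1(0,0)=0$, the mean
value inequality and \eqref{eq:error} give
$N_1(x,h(x))-N_1(x,\hat h(x))=o(\|x\|^p)$. As $\nabla V$ is bounded near zero,
\eqref{eq:lyap} yields, for all small $x\neq0$,
\begin{equation}\label{eq:decrease}
\nabla V(x)^T\bigl(L_1x+N_1(x,h(x))\bigr)\le-\alpha(\|x\|)+o(\|x\|^p)<0.
\end{equation}

\emph{Step 2: the flow halves the distance from $M$.}
Put $w(x,y):=y-h(x)$, and fix $\tau>0$ with $\|e^{\tau L_2}\|<1/2$. Near the origin the
map $w\circ\varphi_\tau$ is $C^1$, and it vanishes on $M$ by invariance. By
\eqref{eq:flow} its derivative with respect to $y$ equals $e^{\tau L_2}$ at the origin, so
this derivative has norm less than $1/2$ nearby. The mean value inequality on the segment
from $(x,h(x))$ to $z=(x,y)$ gives, for all small $z$,
\begin{equation}\label{eq:half}
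\|w(\varphi_\tau(z))\|\le\tfrac12\|w(z)\|.
\end{equation}

\emph{Step 3: only the origin has a small past.}
Let $U$ be any closed ball around the origin so small that \eqref{eq:decrease} (for
$x\neq 0$) and \eqref{eq:half} hold on it, and set
\begin{equation*}
K_t:=\{z:\ \varphi_{-s}(z)\in U\text{ for }0\le s\le t\},\qquad
K:=\bigcap_{t\ge0}K_t.
\end{equation*}
These sets are compact and contain the origin, and $\varphi_{-s}(K)\subset K$ for
$s\ge0$. Each point of $K$ is thus the image under $\varphi_\tau$ of a point of $K$, and
\eqref{eq:half} gives $\max_K\|w\|\le\frac12\max_K\|w\|$. Hence $K\subset M$.

Now let $z^*=(x^*,h(x^*))$ maximize $(x,y)\mapsto V(x)$ over $K$. If $x^*\neq0$, then by
\eqref{eq:decrease} this function would be larger at $\varphi_{-s}(z^*)\in K$ for small
$s>0$. So the maximum is $V(0)=0$, which forces $x=0$ and $y=h(0)=0$ on $K$. Hence
$K=\{0\}$.

\emph{Step 4: conclusion.}
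The compact sets $K_t$ decrease to $\{0\}$, so every neighborhood of the origin contains
$K_t$ for all large $t$. Choose $T$ with $K_T\subset\inte U$. A solution $z(t)$ starting
close enough to the origin stays in $\inte U$ for $0\le t\le T$. It cannot reach
$\partial U$ later, since at the first such time $t$ we would have
$z(t)\in K_t\subset K_T\subset\inte U$. Therefore it stays in $U$ forever. It follows that
$z(t)\in K_t$ for all $t\ge0$, and so $z(t)\to0$. As $U$ can be taken arbitrarily small,
the origin is asymptotically stable.
\end{proof}

The following remarks describe what the argument saves and what else it gives.

\begin{remark}[Comparison with the earlier proof]
The proof in \cite{hhsw}, together with the parts that it takes from \cite{khalil}, uses
the partial differential equation satisfied by $h$ to rewrite the system in the variables
$(x,w)$, and bounds two remainders by $k_1\|w\|$ and $k_2\|w\|$. It then solves the matrix
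equation $L_2^TP+PL_2=-I$ and estimates the derivative of $V(x)+\sqrt{w^TPw}$, a function
which is not differentiable on $M$. Finally it balances $k_1$ and $k_2$ against
$\sup\|\nabla V\|$ and the extreme eigenvalues of $P$, and applies Lyapunov's theorem.

None of these operations occurs above. The one estimate that we retain from \cite{hhsw} is
the comparison of $N_1(x,h(x))$ with $N_1(x,\hat h(x))$ in Step 1, where using
$D_yN_1(0,0)=0$ in place of a fixed Lipschitz constant eliminates $\varepsilon_0$. One
could also stop after Step 1 and quote the reduction principle, but this would only move
the work into the proof of that principle. Steps 2--4 do this work in full.
\end{remark}

\begin{remark}[The error rate]
If $N_1$ is $C^2$, as in \cite{hhsw}, then Theorem \ref{th:main} also holds for
$q\ge\max\{1,p-1\}$. Indeed, $h(x)$ and $\hat h(x)$ are then $O(\|x\|)$, so
$D_yN_1=O(\|x\|)$ on the segment from $(x,h(x))$ to $(x,\hat h(x))$. Moreover
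$\nabla V(x)\to0$, because $V$ has a minimum at zero. The error term in
\eqref{eq:decrease} is therefore $o(\|x\|^{q+1})$, hence $o(\|x\|^p)$, and Steps 2--4 are
unchanged.

Here $p-1$ cannot be replaced by $p-1-\delta$ for any $\delta>0$. The system
\begin{equation*}
\dot x=xy,\qquad \dot y=-y+x^2+2y^2,
\end{equation*}
obtained by changing two signs in Example 2 of \cite{hhsw}, has the center manifold
$h(x)=x^2$. On it $\dot x=x^3$, so the origin is unstable. Yet $\hat h(x)=-x^2$ and
$V(x)=|x|^{1+\delta}$ satisfy \eqref{eq:lyap} and \eqref{eq:error} with
$\alpha(r)=r^{p}$, $p=3+\delta$, $\varepsilon=2$ and $q=2=p-1-\delta$.
\end{remark}

\begin{remark}[The exponent $p$]
Step 1 is symmetric in $h$ and $\hat h$. Hence, if $V$ satisfies \eqref{eq:lyap} with $h$
in place of $\hat h$, then near zero it satisfies \eqref{eq:lyap}, with $\alpha/2$ in
place of $\alpha$, for any $\hat h$ obeying \eqref{eq:error} with $q\ge p$. An exponent
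$p$ that works for the exact center dynamics thus works for all such approximants, as was
anticipated in \cite[Remark 3.5]{hhsw}.
\end{remark}

\section{Conclusions}

The data-based Center Manifold Theorem follows from two applications of the mean value
inequality and a compactness argument on backward orbits. The decrease along the manifold
and the contraction towards it are used one after the other, so their rates never have to
be compared. The approximant enters only through the sign in \eqref{eq:decrease}, and for
this reason the order of the approximation error matters while its constant does not.

\end{document}
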